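# An Exact Convex Formulation of the Strict Anisotropic Norm Bounded Real Lemma for Time Varying Polytopic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Strict Anisotropic Norm Bounded Real Lemma of Tchaikovsky, Kurdyukov and Timin is a convex sufficient condition for a single time invariant system under stationary Gaussian noise. We extend it to a necessary and sufficient criterion for linear discrete time systems whose matrices vary arbitrarily in a polytope, independently of the realization of the disturbance. The disturbance need not be Gaussian, centred or stationary. The criterion is the solvability, for some order $L$, of convex inequalities indexed by words of $2L+1$ vertices. For a uniformly exponentially stable system and all $L$ beyond an explicit threshold, these inequalities overestimate the anisotropic norm by at most $\Omega/(L+1)^2$. The constant $\Omega$ is explicit and independent of the anisotropy level, so the bound also covers the $\ell_2$ gain under arbitrary switching. A family of examples, one for each $L$, shows that the exponent 2 in this bound is optimal at every positive anisotropy level.

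## 1 Introduction

The anisotropic norm, introduced by I.G. Vladimirov and his coauthors [1]–[3], is the worst root mean square gain of a system over disturbances whose law is close to Gaussian white noise in relative entropy. The admissible deviation per time step is a parameter $a$. As $a$ grows from zero to infinity, the norm moves from a scaled $\mathcal H_2$ norm to the $\mathcal H_\infty$ norm.

For a known system, bounds on this norm are characterized by Riccati equations together with a determinant inequality. This was shown in [4] for time invariant systems and in [5] for time varying systems on a finite horizon. Tchaikovsky, Kurdyukov and Timin [6] replaced the algebraic Riccati equation by a linear matrix inequality (LMI). Their Strict Anisotropic Norm Bounded Real Lemma (SANBRL) is a convex sufficient condition. Upper bounds of this kind were later obtained for uncertain systems, including polytopic ones [7, 8]. We do not know of a necessary and sufficient convex criterion for the anisotropic norm when the uncertain parameters vary in time.

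More is known at the two ends of the scale. Lee and Dullerud [9] characterized the $\ell_2$ gain of a switched system by a sequence of LMIs whose unknowns depend on a finite window of the switching signal. Exact conditions for an LQG-type cost are given in [10], and windows containing future modes are used in [11]. The resulting approximations of the $\ell_2$ gain are studied in [12], and those of quadratic value functions in [13]. Accuracy guarantees are available for the related stability problem [14]. We have not found a sharp estimate of the error in the gain in terms of the window length.

This paper proves the following results for systems whose matrices follow an arbitrary nonrandom sequence in a polytope.

1. Uniform exponential stability together with a strict bound on the anisotropic norm is equivalent to the solvability of a convex system of some finite order $L$. This holds for every $a\in[0,\infty]$, without Gaussian or stationarity assumptions on the disturbance. For a polytope consisting of one point, the system reduces to that of [6].
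2. For a stable system and $L\geqslant L_0$, the error at order $L$ is at most $\Omega/(L+1)^2$. Both $L_0$ and $\Omega$ are explicit and independent of $a$.
3. For every $a>0$, the exponent 2 cannot be increased in an estimate that is uniform over systems with bounded matrices and fixed stability constants.

Window-dependent matrices alone do not make the inequalities of [6] exact. The determinant inequality must also be allowed to fail at some steps and to be compensated at others, and we introduce scalar variables for this purpose.

Several ideas in the proofs are borrowed. Window-dependent storage functions come from [9, 11], the factorization of the determinant along time from [3, 5], and relative entropy duality from risk-sensitive control [15]. Convexity is obtained by time sharing, as in the S-procedure of Megretski and Treil [16]. The error estimate adapts the IMS localization method of spectral theory [17], using the sine window that generates the Fejér–Korovkin kernel.

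Section 2 defines the anisotropic norm of a polytopic system. Section 3 proves the criterion and the error bound, discusses limiting cases, and gives an upper bound for parameters that depend on the disturbance. Section 4 contains the examples, and Section 5 concludes.

### 1.1 Notation

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|x|_Q^2:=x^{\mathrm T}Qx$. The relations $\succ$ and $\succcurlyeq$ refer to the usual order on symmetric matrices. For the alphabet $\mathbb M:=\{1,\dots,M\}$, the set of words of length $N$ is $\mathbb M^N$, the empty word is $\varnothing$, and $uu'$ denotes concatenation. Transfer functions are analytic in the unit disc, with boundary values $\widehat G(\omega)$ and $\mathcal H_2$ norm $\|G\|_2$. The input dimension is $m$, and
$$
\kappa:=\mathrm e^{-2a/m},\qquad \kappa:=0\ \text{ for } a=\infty .
$$

## 2 Basic concepts and the anisotropic norm of a polytopic system

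Let $\mathbb L_2^d$ be the class of square integrable random vectors in $\mathbb R^d$ that have a density. The *anisotropy* of $W\in\mathbb L_2^d$ is
$$
\mathbf A(W):=\frac d2\ln\frac{2\pi\mathrm e\,\mathbf E|W|^2}{d}-\mathbf h(W)\in[0,\infty], \tag{1}
$$
where $\mathbf h$ is the differential entropy. If $\Sigma:=\mathbf EWW^{\mathrm T}$, then
$$
\mathbf A(W)\geqslant-\frac12\ln\det\frac{d\,\Sigma}{\operatorname{tr}\Sigma}, \tag{2}
$$
with equality exactly for zero mean Gaussian vectors [5, Lemma 1].

A stationary Gaussian sequence with spectral density $S=\widehat G\widehat G^*$, where $G\in\mathcal H_2^{m\times m}$, has *mean anisotropy*
$$
\overline{\mathbf A}(G)=-\frac1{4\pi}\int_{-\pi}^{\pi}\ln\det\frac{mS(\omega)}{\|G\|_2^2}\,d\omega . \tag{3}
$$
The $a$-anisotropic norm of a stable time invariant system $F$ is [1, 2]
$$
|\!|\!|F|\!|\!|_a:=\sup\{\|FG\|_2/\|G\|_2:\ \overline{\mathbf A}(G)\leqslant a\}. \tag{4}
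$$

We consider the polytopic system $\mathcal F$ given by
$$
\begin{bmatrix}x_{k+1}\\ z_k\end{bmatrix}
=\sum_{i\in\mathbb M}\alpha_{k,i}\begin{bmatrix}A_i&B_i\\ C_i&D_i\end{bmatrix}
\begin{bmatrix}x_k\\ w_k\end{bmatrix},\qquad x_0=0. \tag{5}
$$
Here $x_k\in\mathbb R^n$, $w_k\in\mathbb R^m$, $z_k\in\mathbb R^p$, and each $\alpha_k$ is an arbitrary probability vector. Let $F_\alpha$ be the matrix that maps $(w_0,\dots,w_{N-1})$ to $(z_0,\dots,z_{N-1})$. When the parameters run through the vertices listed in a word $u=u_0\dots u_{N-1}$, we write $F_u$ and $\Lambda_u:=F_u^{\mathrm T}F_u$. Each block of $F_\alpha$ contains at most one factor from each time step. Therefore $F_\alpha$ is the convex combination
$$
F_\alpha=\sum_{u\in\mathbb M^N}\alpha_{0,u_0}\cdots\alpha_{N-1,u_{N-1}}F_u. \tag{6}
$$

We define the anisotropic norm of $\mathcal F$ as the worst case of the finite horizon norms of [3, 5]:
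$$
|\!|\!|\mathcal F|\!|\!|_a^2:=\sup\left\{\frac{\mathbf E|F_\alpha W|^2}{\mathbf E|W|^2}:\ N\geqslant1,\ \alpha,\ W\in\mathbb L_2^{mN},\ \mathbf A(W)\leqslant aN\right\}. \tag{7}
$$
The sequence $\alpha$ is nonrandom, and the law of $W$ may depend on it. By (6), it suffices to consider words of vertices in (7).

We call $\mathcal F$ *stable* if there are $\rho\in(0,1)$ and an integer $L_0\geqslant1$ such that every product of $L_0$ of the matrices $A_i$ has norm at most $\rho^{L_0}$. This is uniform exponential stability. For a stable system, put $b:=\max_i\|B_i\|$, $c:=\max_i\|C_i\|$, and
$$
\nu^2:=\sum_{l=0}^{L_0-1}\rho^{-2l}\max_{i_1,\dots,i_l}\|A_{i_l}\cdots A_{i_1}\|^2,\qquad
\Omega:=\frac{\pi^2\nu^2bc}{(1-\rho)^3}. \tag{8}
$$

For a sequence $\theta\in\mathbb M^{\mathbb Z}$, let $T_{k,j}:=A_{\theta_{k-1}}\cdots A_{\theta_j}$, with $T_{j,j}:=I$, and
$$
X_k:=\sum_{l=0}^{L_0-1}\rho^{-2l}T_{k+l,k}^{\mathrm T}T_{k+l,k}.
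$$
Then $I\preccurlyeq X_k\preccurlyeq\nu^2I$ and $A_{\theta_k}^{\mathrm T}X_{k+1}A_{\theta_k}\preccurlyeq\rho^2X_k$. Hence $\|T_{k+l,k}\|\leqslant\nu\rho^l$. The triangle inequality and convexity of the square also give
$$
|A_{\theta_k}x+f|^2_{X_{k+1}}-|x|^2_{X_k}\leqslant-(1-\rho)|x|^2+\frac{\nu^2}{1-\rho}|f|^2 . \tag{9}
$$
Summing (9) with $f=B_{\theta_k}w_k$ shows that $\eta_*:=\sup_u\|\Lambda_u\|$ is finite. Gaussian inputs concentrated near a leading eigenvector of $\Lambda_u$ show that $|\!|\!|\mathcal F|\!|\!|_\infty^2=\eta_*$.

For a time invariant system, the finite horizon norms are known to converge to (4); see [5, Section 5]. We need the corresponding statement for their supremum.

**Lemma 1.** *If $M=1$, the system is stable and $a<\infty$, then the norms (4) and (7) coincide.*

*Proof.* Take a stationary Gaussian input with mean anisotropy at most $a$. The entropy of $N$ consecutive terms is at least $N$ times the entropy rate, so their anisotropy is at most $aN$. The stationary output differs from the output with zero initial state by a transient of finite mean energy. Letting $N\to\infty$ shows that (4) does not exceed (7).

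Conversely, let $W\in\mathbb L_2^{mN}$ satisfy $\mathbf A(W)\leqslant aN$, and put
$$
\Sigma:=\mathbf EWW^{\mathrm T},\qquad V(\omega):=N^{-1/2}[\,I_m\ \ \mathrm e^{\mathrm i\omega}I_m\ \cdots\ \mathrm e^{\mathrm i(N-1)\omega}I_m\,],\qquad S:=V\Sigma V^*.
$$
By the matrix Fejér–Riesz theorem, the positive definite trigonometric polynomial $S$ equals $\widehat G\widehat G^*$ for a polynomial $G$. We have $N\|G\|_2^2=\mathbf E|W|^2$. By Parseval's identity, $N\|FG\|_2^2$ is the mean energy of the entire response to $W$ followed by zeros. Thus $\|FG\|_2^2/\|G\|_2^2$ is at least the ratio in (7).

The matrices $V(\omega+2\pi j/N)$, $0\leqslant j<N$, are the block rows of a unitary matrix. Fischer's determinant inequality gives
$$
\ln\det\Sigma\leqslant\sum_{j=0}^{N-1}\ln\det S(\omega+2\pi j/N).
$$
Integrating in $\omega$ and using (2) and (3), we obtain $\overline{\mathbf A}(G)\leqslant\mathbf A(W)/N\leqslant a$. $\square$

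## 3 Strict anisotropic norm bounded real lemma for polytopic systems

Fix an integer $L\geqslant0$, called the *order*. For a word $v\in\mathbb M^{2L+1}$, let $v^-$ consist of its first $2L$ letters and $v^+$ of its last $2L$ letters. We regard $v$ as an edge from $v^-$ to $v^+$ in the De Bruijn graph with node set $\mathbb M^{2L}$.

### 3.1 Main result: an exact convex formulation

**Theorem 1.** *Let $a\in[0,\infty]$ and $\gamma>0$. The following statements about the system (5) are equivalent.*

*(i) $\mathcal F$ is stable and $|\!|\!|\mathcal F|\!|\!|_a<\gamma$.*

*(ii) For some order $L$ there exist scalars $\eta,t>0$, matrices $\Phi_u=\Phi_u^{\mathrm T}\succ0$ and scalars $s_u\in\mathbb R$, $u\in\mathbb M^{2L}$, such that every word $v\in\mathbb M^{2L+1}$, with middle letter $i$, satisfies*
$$
\begin{bmatrix}A_i&B_i\\ C_i&D_i\end{bmatrix}^{\mathrm T}
\begin{bmatrix}\Phi_{v^+}&0\\0&I_p\end{bmatrix}
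\begin{bmatrix}A_i&B_i\\ C_i&D_i\end{bmatrix}
\prec\begin{bmatrix}\Phi_{v^-}&0\\0&\eta I_m\end{bmatrix}, \tag{10}
$$
$$
t\ln\det\frac{\eta I_m-B_i^{\mathrm T}\Phi_{v^+}B_i-D_i^{\mathrm T}D_i}{t}\geqslant s_{v^+}-s_{v^-}, \tag{11}
$$
*and*
$$
\eta-\kappa t<\gamma^2. \tag{12}
$$

*Moreover, under (i), the inequalities (10)–(12) are solvable at every order $L\geqslant L_0$ for which*
$$
\frac{\Omega}{(L+1)^2}<\gamma-|\!|\!|\mathcal F|\!|\!|_a. \tag{13}
$$

**Remark 1.** The matrix under the determinant in (11) is positive definite by (10). The function $(\Psi,t)\mapsto t\ln\det(\Psi/t)$ is concave, since it is the perspective of $\ln\det$. Hence (10)–(12) are jointly convex in all the unknowns and in $\gamma^2$.

It is convenient to read the inequalities along a sequence $\theta\in\mathbb M^{\mathbb Z}$. Write $\Phi_k$ for the matrix indexed by $\theta_{k-L}\dots\theta_{k+L-1}$. With $x_+:=A_{\theta_k}x+B_{\theta_k}w$ and $z:=C_{\theta_k}x+D_{\theta_k}w$, put
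$$
\mathcal D_k(x,w):=\eta|w|^2-|z|^2+|x|^2_{\Phi_k}-|x_+|^2_{\Phi_{k+1}},\qquad |w|^2_{\Psi_k}:=\mathcal D_k(0,w). \tag{14}
$$
Then (10) says that every form $\mathcal D_k$ is positive definite, and $\Psi_k$ is the numerator in (11).

The proof of Theorem 1 passes through an intermediate condition. We call a pair of positive numbers $(\eta,t)$ *admissible* if
$$
\eta I-\Lambda_u\succ0\quad\text{and}\quad\det(\eta I-\Lambda_u)\geqslant t^{mN}\qquad\text{for all }N\geqslant1,\ u\in\mathbb M^N. \tag{15}
$$
Lemmas 2 and 3 relate admissible pairs to the norm. Lemmas 4 and 5 turn an admissible pair into a solution of (10) and (11).

**Lemma 2.** *Let $(\eta,t)$ be admissible, and let $\mathcal U\subset\mathbb M^N$ contain $J\geqslant1$ words. Then every $W\in\mathbb L_2^{mN}$ satisfies*
$$
\mathbf E\max_{u\in\mathcal U}|F_uW|^2\leqslant\left(\eta-t\exp\Big(-\frac{2(\mathbf A(W)+\ln J)}{mN}\Big)\right)\mathbf E|W|^2 .
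$$

*Proof.* If $\mathbf A(W)=\infty$, this follows from $\Lambda_u\prec\eta I$. Otherwise put $d:=mN$ and
$$
\lambda:=\frac{\mathbf E|W|^2}d,\qquad t_1:=t\,\mathrm e^{-2(\mathbf A(W)+\ln J)/d},\qquad\varphi(w):=\min_{u\in\mathcal U}|w|^2_{\eta I-\Lambda_u}.
$$
For $\beta>0$, the function $\mathrm e^{-\beta\varphi}$ is a maximum of $J$ Gaussian functions. Bounding it by their sum and using (15), we get $\int\mathrm e^{-\beta\varphi}\leqslant J(\pi/(\beta t))^{d/2}$. The relative entropy of $W$ with respect to the density proportional to $\mathrm e^{-\beta\varphi}$ is nonnegative. Together with (1), this gives
$$
\beta\,\mathbf E\varphi(W)\geqslant\mathbf h(W)-\ln\int\mathrm e^{-\beta\varphi}\geqslant\frac d2\ln(2\mathrm e\lambda\beta t_1).
$$
The choice $\beta=1/(2\lambda t_1)$ yields $\mathbf E\varphi(W)\geqslant t_1\mathbf E|W|^2$, which is the assertion. $\square$

The converse holds with a single pair $(\eta,t)$ for all horizons and all words.

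**Lemma 3.** *If $\mathcal F$ is stable and $g>|\!|\!|\mathcal F|\!|\!|_a$, then there is an admissible pair with $\eta-\kappa t<g^2$.*

*Proof.* Put $\Gamma:=|\!|\!|\mathcal F|\!|\!|_a^2$, and suppose first that $0<a<\infty$. Let $\mathcal K$ be the set of points $(\phi,\psi)\in\mathbb R^2$ such that
$$
\phi=\frac{\operatorname{tr}\Sigma}{mN}-\frac1\kappa,\qquad\psi\leqslant\frac{\operatorname{tr}((\Lambda_u-\Gamma I)\Sigma)}{mN}
$$
for some $N$, some $u\in\mathbb M^N$ and some $\Sigma\succ0$ with $\det\Sigma=1$. If $\phi\leqslant0$, the zero mean Gaussian vector with covariance $\Sigma$ has anisotropy at most $aN$, and hence $\psi\leqslant0$. The choice $\Sigma=I$ gives points with $\phi<0$.

By causality, the two diagonal blocks of $\Lambda_{u'u''}$ dominate $\Lambda_{u'}$ and $\Lambda_{u''}$, respectively. Concatenating copies of two words and using block diagonal covariances, we see that $\mathcal K$ is closed under convex combinations with rational weights.

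Take two points of $\mathcal K$ with $\phi_1<0<\phi_2$. Their combinations whose first coordinate tends to zero from below show that $\psi_1\phi_2-\psi_2\phi_1\leqslant0$, that is, $\psi_2/\phi_2\leqslant\psi_1/\phi_1$. Consequently the number
$$
\mu:=\inf\{\psi/\phi:\ (\phi,\psi)\in\mathcal K,\ \phi<0\}\in[0,\infty)
$$
satisfies $\psi\leqslant\mu\phi$ on all of $\mathcal K$. In other words,
$$
\operatorname{tr}\big(((\Gamma+\mu)I-\Lambda_u)\Sigma\big)\geqslant mN\mu/\kappa\qquad\text{whenever }\Sigma\succ0,\ \det\Sigma=1. \tag{16}
$$
It follows that $(\Gamma+\mu)I-\Lambda_u\succcurlyeq0$. Otherwise a matrix $\Sigma$ concentrated along an eigenvector with a negative eigenvalue would make the trace negative.

For $\tau>0$, let $\eta:=\Gamma+\mu+\tau$ and $Y:=\eta I-\Lambda_u\succ0$. Substitute $\Sigma=(\det Y)^{1/(mN)}Y^{-1}$ in (16). Since $\operatorname{tr}\Sigma\geqslant mN$, we obtain
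$$
(\det Y)^{1/(mN)}\geqslant\mu/\kappa+\tau=:t.
$$
The pair $(\eta,t)$ is admissible, and $\eta-\kappa t=\Gamma+(1-\kappa)\tau<g^2$ for small $\tau$.

For $a=\infty$, take $\eta=\eta_*+\tau$ and $t=\tau$ with $\tau$ small.

For $a=0$, white noise gives $\operatorname{tr}\Lambda_u\leqslant mN\Gamma$. Let $\eta>2\eta_*$, and apply the inequality $\ln(1-y)\geqslant-y-y^2$, valid for $0\leqslant y\leqslant1/2$, to the eigenvalues of $\Lambda_u/\eta$. This gives
$$
(\det(\eta I-\Lambda_u))^{1/(mN)}\geqslant\eta\,\mathrm e^{-\Gamma/\eta-\eta_*^2/\eta^2}\geqslant\eta-\Gamma-\eta_*^2/\eta=:t.
$$
For large $\eta$ we have $t>0$ and $\eta-t<g^2$. $\square$

The next lemma collects standard facts about the finite horizon Riccati recursion. Let $(\eta,t)$ be admissible. Define $P(\varnothing):=0$ and
$$
|x|^2_{P(u)}:=\max_{w}\sum_{k=0}^{N-1}(|z_k|^2-\eta|w_k|^2),
$$
where the system starts from $x$ and follows the word $u\in\mathbb M^N$. By (15), the objective is strictly concave in the input, so the maximum is attained and is a quadratic form in $x$. For $i\in\mathbb M$, put
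$$
Q(iu):=\eta I_m-B_i^{\mathrm T}P(u)B_i-D_i^{\mathrm T}D_i.
$$

**Lemma 4.** *For every nonempty word $u=u_0\dots u_{N-1}$ and every word $u'$, we have $P(u)\succcurlyeq0$ and*
$$
0\prec Q(uu')\preccurlyeq Q(u)\preccurlyeq\eta I_m,\qquad\det(\eta I-\Lambda_u)=\prod_{k=0}^{N-1}\det Q(u_k\dots u_{N-1}). \tag{17}
$$
*For every letter $i$ and every word $u$, possibly empty, there is a matrix $H(iu)$ such that*
$$
\eta|w|^2-|C_ix+D_iw|^2+|x|^2_{P(iu)}-|A_ix+B_iw|^2_{P(u)}=|w-H(iu)x|^2_{Q(iu)}. \tag{18}
$$

*Proof.* Using the zero input, and extending an input by zeros, gives $0\preccurlyeq P(u)\preccurlyeq P(uu')$. This proves the nonstrict matrix inequalities in (17).

Minimizing the quadratic form of $\eta I-\Lambda_{iu}$ over all inputs except the first leaves the form of $Q(iu)$. Thus $Q(iu)$ is the Schur complement of the block $\eta I-\Lambda_u$ in $\eta I-\Lambda_{iu}$. It is therefore positive definite, and the determinant formula follows by induction.

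By dynamic programming, the minimum over $w$ of the left-hand side of (18) is zero for each $x$. Its quadratic part in $w$ has matrix $Q(iu)$, which proves (18). $\square$

The following lemma is the main step. We split the input among $L$ overlapping finite horizon problems, bound the error caused by the splitting, and then eliminate the auxiliary variables.

**Lemma 5.** *Let $\mathcal F$ be stable, let $(\eta,t)$ be admissible, and let $L\geqslant L_0$ and $\varepsilon>0$. Put $\delta:=\Omega/(L+1)^2$. Then (10) and (11) are solvable at order $L$ with $(\eta,t)$ replaced by any pair $(\eta',t')$ such that*
$$
t'=(1+\varepsilon)t,\qquad\eta'>\eta_1:=(1+\varepsilon)\eta+(1+\varepsilon^{-1})\delta^2 .
$$

*Proof.* **Step 1: the window.** Let
$$
\chi_r:=\sqrt{\frac2{L+1}}\,\sin\frac{\pi r}{L+1}\quad(1\leqslant r\leqslant L),
$$
let $\chi_r:=0$ for other $r$, and put $K(l):=\sum_r\chi_r\chi_{r-l}$. Then $K(0)=1$ and $K(l)=0$ for $l\geqslant L$. Since $\chi_{r-1}+\chi_{r+1}=2\chi_r\cos\frac\pi{L+1}$ for $1\leqslant r\leqslant L$, we have
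$$
\sigma:=1-K(1)=1-\cos\frac\pi{L+1}\leqslant\frac{\pi^2}{2(L+1)^2}.
$$
The number $K(l)$ is the mean of $\cos l\omega$ under the probability density $|\sum_r\chi_r\mathrm e^{\mathrm ir\omega}|^2/(2\pi)$ on $[-\pi,\pi]$. Also,
$$
|\cos l\omega-\cos(l+1)\omega|=2\Big|\sin\frac{(2l+1)\omega}2\,\sin\frac\omega2\Big|\leqslant(2l+1)(1-\cos\omega).
$$
Hence
$$
|K(l)-K(l+1)|\leqslant(2l+1)\sigma,\qquad l\geqslant0. \tag{19}
$$

**Step 2: the finite horizon problems.** Fix $\theta\in\mathbb M^{\mathbb Z}$ and a time $k$, and write $A,B,C,D$ for the matrices of the vertex $\theta_k$. Introduce an auxiliary state $\xi=(\xi_1,\dots,\xi_L)\in\mathbb R^{mL}$ which stores past inputs. We put $\xi_0:=w$ and update it by $\xi^+:=(\xi_0,\dots,\xi_{L-1})$. All relations below hold for arbitrary $(x,\xi,w)$. No consistency between $x$ and $\xi$ is assumed. A plus sign marks a quantity evaluated at time $k+1$ and at $(x_+,\xi^+)$.

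Define
$$
y_l:=T_{k,k-l+1}B_{\theta_{k-l}}\xi_l\quad(1\leqslant l\leqslant L),\qquad
x^r:=\sum_{l=1}^{r-1}\chi_{r-l}\,y_l\quad(1\leqslant r\leqslant L+1).
$$
Then $y_1^+=Bw$ and $y_{l+1}^+=Ay_l$ for $1\leqslant l<L$. Therefore
$$
x^1=0,\qquad x_+^{r+1}=Ax^r+B\chi_rw\quad(1\leqslant r\leqslant L).
$$
Put $z^r:=Cx^r+D\chi_rw$ and
$$
U_k(\xi):=\sum_{r=1}^L|x^r|^2_{P(\theta_k\dots\theta_{k+L-r})}\geqslant0.
$$
Apply (18) to the word $\theta_k\dots\theta_{k+L-r}$, the state $x^r$ and the input $\chi_rw$, and sum over $r=1,\dots,L$. Since $x_+^1=0$ and $P(\varnothing)=0$, the terms at time $k+1$ add up to $U_{k+1}(\xi^+)$. Thus
$$
\Delta_k(\xi,w):=\eta|w|^2-\sum_{r=1}^L|z^r|^2+U_k(\xi)-U_{k+1}(\xi^+)\geqslant0. \tag{20}
$$
When $\xi=0$, all $x^r$ vanish. With $Q_k:=Q(\theta_k\dots\theta_{k+L-1})$, relations (17) and (18) give
$$
\Delta_k(0,w)=\sum_{r=1}^L\chi_r^2|w|^2_{Q(\theta_k\dots\theta_{k+L-r})}\geqslant|w|^2_{Q_k}. \tag{21}
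$$

**Step 3: the splitting error.** Let
$$
\zeta:=x-\sum_{r=1}^L\chi_rx^r=x-\sum_{l=1}^LK(l)y_l.
$$
Then $z=\sum_r\chi_rz^r+C\zeta$. By the Cauchy–Schwarz inequality,
$$
|z|^2\leqslant(1+\varepsilon)\sum_{r=1}^L|z^r|^2+(1+\varepsilon^{-1})c^2|\zeta|^2. \tag{22}
$$
Using $K(0)=1$ and $K(L)=0$, we find that
$$
\zeta_+=A\zeta+f,\qquad f:=\sum_{l=0}^{L-1}(K(l)-K(l+1))\,y_{l+1}^+.
$$
We have $|y_{l+1}^+|\leqslant\nu\rho^lb|\xi_l|$. Put
$$
g_l:=(2l+1)\sigma\nu b\rho^l,\qquad\bar g:=\sum_{l\geqslant0}g_l=\frac{\sigma\nu b(1+\rho)}{(1-\rho)^2}.
$$
Then (19) and the Cauchy–Schwarz inequality imply $|f|^2\leqslant\bar g\sum_{l=0}^{L-1}g_l|\xi_l|^2$. It follows that the nonnegative form
$$
R(\xi):=\bar g\sum_{l=1}^{L-1}\Big(\sum_{j=l}^{L-1}g_j\Big)|\xi_l|^2
$$
satisfies $R(\xi^+)-R(\xi)+|f|^2\leqslant\bar g^2|w|^2$. Now set
$$
E_k(x,\xi):=\frac{c^2}{1-\rho}\Big(|\zeta|^2_{X_k}+\frac{\nu^2}{1-\rho}R(\xi)\Big).
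$$
By (9) and the bound $c\nu\bar g/(1-\rho)\leqslant\delta$,
$$
E_{k+1}(x_+,\xi^+)-E_k(x,\xi)+c^2|\zeta|^2\leqslant\delta^2|w|^2. \tag{23}
$$

**Step 4: elimination of $\xi$.** Let $V_k:=(1+\varepsilon)U_k+(1+\varepsilon^{-1})E_k$. Combining (20), (22) and (23), we obtain
$$
\eta_1|w|^2-|z|^2+V_k(x,\xi)-V_{k+1}(x_+,\xi^+)\geqslant(1+\varepsilon)\Delta_k(\xi,w). \tag{24}
$$
The quadratic form $V_k$ is nonnegative, so $\min_\xi V_k(x,\xi)$ is attained and equals $|x|^2_{\Phi_k^0}$ for some $\Phi_k^0\succcurlyeq0$. Let $\mathcal D_k^0$ be the form (14) built from $\eta_1$ and $\Phi^0$. Use (24) once with a minimizing $\xi$, and once with $x=0$, $\xi=0$. Since $|x_+|^2_{\Phi^0_{k+1}}\leqslant V_{k+1}(x_+,\xi^+)$, relations (20) and (21) give
$$
\mathcal D_k^0(x,w)\geqslant0,\qquad\mathcal D_k^0(0,w)\geqslant(1+\varepsilon)|w|^2_{Q_k}.
$$

Define $\tau>0$ by $\eta'=\eta_1+\tau(1+\nu^2b^2/(1-\rho))$, and put $\Phi_k:=\Phi_k^0+\tau X_k\succ0$. By (9), the form (14) built from $\eta'$ and $\Phi$ satisfies
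$$
\mathcal D_k(x,w)\geqslant\mathcal D_k^0(x,w)+\tau\big((1-\rho)|x|^2+|w|^2\big).
$$
Both $V_k$ and $X_k$ are determined by the word $\theta_{k-L}\dots\theta_{k+L-1}$, through a rule that does not depend on $k$. We have therefore defined matrices $\Phi_u$, $u\in\mathbb M^{2L}$, which satisfy (10). They also satisfy
$$
\Psi_k/t'\succcurlyeq Q_k/t. \tag{25}
$$

**Step 5: the scalars $s_u$.** Assign to each edge $v$ the left-hand side of (11), evaluated at $\eta'$ and $t'$, as its weight. We claim that every closed walk has nonnegative weight.

A closed walk of length $N$ corresponds to an $N$-periodic sequence $\theta$. For an integer $j\geqslant1$, relations (25) and (17) give
$$
j\sum_{k=0}^{N-1}\ln\det\frac{\Psi_k}{t'}
\geqslant\sum_{k=0}^{jN-1}\ln\det\frac{Q(\theta_k\dots\theta_{jN+L-1})}{t}
\geqslant-mL\ln\frac\eta t .
$$
For the last inequality, note that the sum extended to $k=jN+L-1$ is nonnegative by (15) and (17), and each of the $L$ added terms is at most $m\ln(\eta/t)$. Dividing by $j$ and letting $j\to\infty$ proves the claim.

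Let $s_u$ be the least weight of a walk that ends at $u$, the empty walk included. It is finite by the claim. Appending the edge $v$ to a walk that ends at $v^-$ shows that $s_{v^+}-s_{v^-}$ is at most the weight of $v$. This is (11). $\square$

*Proof of Theorem 1.* Assume (i), and let $L\geqslant L_0$ satisfy (13). Put $\delta:=\Omega/(L+1)^2$ and choose $g>|\!|\!|\mathcal F|\!|\!|_a$ with $g+\delta<\gamma$. Lemma 3 provides an admissible pair with $\eta-\kappa t<g^2$. Since
$$
\inf_{\varepsilon>0}\big((1+\varepsilon)g^2+(1+\varepsilon^{-1})\delta^2\big)=(g+\delta)^2<\gamma^2,
$$
we can choose $\varepsilon$ and $\eta'$ in Lemma 5 so that $\eta'-\kappa t'<\gamma^2$. This proves (ii) and the last assertion of the theorem.

Assume (ii). There are finitely many strict inequalities (10). Hence there is $\lambda\in(0,1)$ with $A_{\theta_k}^{\mathrm T}\Phi_{k+1}A_{\theta_k}\preccurlyeq\lambda\Phi_k$ for all $\theta$ and $k$. The products of the $A_i$ therefore decay uniformly exponentially, and $\mathcal F$ is stable.

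Given $u\in\mathbb M^N$, let $\theta$ be its periodic extension. Summing (11) over one period gives $\prod_{k=0}^{N-1}\det\Psi_k\geqslant t^{mN}$. Completing the square in the positive definite form $\mathcal D_k$ gives matrices $H_k$ with $\mathcal D_k(x,w)\geqslant|w-H_kx|^2_{\Psi_k}$. Along a trajectory with $x_0=0$ and input $w=(w_0,\dots,w_{N-1})$,
$$
|w|^2_{\eta I-\Lambda_u}=|x_N|^2_{\Phi_N}+\sum_{k=0}^{N-1}\mathcal D_k(x_k,w_k)\geqslant\sum_{k=0}^{N-1}|w_k-H_kx_k|^2_{\Psi_k}.
$$
The linear map $w\mapsto(w_k-H_kx_k)_k$ is block lower triangular with identity diagonal blocks. Consequently $\eta I-\Lambda_u\succ0$ and $\det(\eta I-\Lambda_u)\geqslant\prod_k\det\Psi_k\geqslant t^{mN}$, so $(\eta,t)$ is admissible.

Lemma 2 with $J=1$, together with (6), now gives
$$
\mathbf E|F_\alpha W|^2\leqslant\big(\eta-t\,\mathrm e^{-2\mathbf A(W)/(mN)}\big)\,\mathbf E|W|^2 \tag{26}
$$
for every $N$, every $\alpha$ and every $W\in\mathbb L_2^{mN}$. Thus $|\!|\!|\mathcal F|\!|\!|_a^2\leqslant\eta-\kappa t<\gamma^2$. $\square$

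### 3.2 Computing the anisotropic norm with guaranteed accuracy

Define $\gamma_L(a)\geqslant0$ by the convex optimization problem
$$
\gamma_L(a)^2:=\inf\{\eta-\kappa t:\ t>0,\ \Phi_u\succ0,\ \text{(10) and (11) hold at order }L\}. \tag{27}
$$

**Theorem 2.** *(a) If $\mathcal F$ is stable, then for all $L\geqslant L_0$ and all $a\in[0,\infty]$,*
$$
0\leqslant\gamma_L(a)-|\!|\!|\mathcal F|\!|\!|_a\leqslant\frac{\Omega}{(L+1)^2}.
$$

*(b) For every $L\geqslant0$ there is a system with $M=4$, $n=m=p=2$, $A_i=0$, $\|B_i\|\leqslant\sqrt2$ and $\|C_i\|,\|D_i\|\leqslant1$ such that, for all $a\in[0,\infty]$,*
$$
|\!|\!|\mathcal F|\!|\!|_a=1,\qquad\gamma_L(a)\geqslant1+\frac{1-\kappa}{400(L+1)^2}.
$$

Part (a) follows directly from Theorem 1. Part (b) is proved in Section 4.1.

**Remark 2.** The systems in (b) admit the common constants $\rho=1/2$ and $L_0=\nu=1$, so $\Omega\leqslant8\sqrt2\,\pi^2$. For each $a>0$, the worst error over systems with these bounds is therefore of exact order $L^{-2}$. The example depends on $L$, and a fixed system may show faster convergence.

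**Remark 3.** Any order $L\geqslant\max(L_0,\sqrt{\Omega/\epsilon})$ gives the norm to within $\epsilon$. Problem (27) has $M^{2L}(n(n+1)/2+1)+2$ scalar unknowns. As with other window-dependent tests, its size grows exponentially with $L$ when $M>1$.

### 3.3 Limiting cases

For a polytope consisting of one point, Theorem 1 gives the main theorem of [6] together with its converse.

**Corollary 1.** *Let $F$ be a time invariant system $(A,B,C,D)$ with Schur stable $A$, and let $0\leqslant a<\infty$ and $\gamma>0$. Then $|\!|\!|F|\!|\!|_a<\gamma$ if and only if there exist $q\in(0,\min(\gamma^{-2},\|F\|_\infty^{-2}))$ and $R\succ0$ such that*
$$
\begin{bmatrix}A^{\mathrm T}RA-R&A^{\mathrm T}RB\\ B^{\mathrm T}RA&B^{\mathrm T}RB-I_m\end{bmatrix}
+q\begin{bmatrix}C^{\mathrm T}\\ D^{\mathrm T}\end{bmatrix}\begin{bmatrix}C&D\end{bmatrix}\prec0,
$$
$$
(\det(I_m-B^{\mathrm T}RB-qD^{\mathrm T}D))^{1/m}>(1-q\gamma^2)\,\mathrm e^{2a/m}.
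$$

*Proof.* By Lemma 1, Theorem 1 applies with $M=1$. At every order the graph has one node and one edge, so (11) reads $(\det\Psi)^{1/m}\geqslant t$, where $\Psi:=\eta I_m-B^{\mathrm T}\Phi B-D^{\mathrm T}D$. If $\eta\leqslant\gamma^2$, we may increase it to $\gamma^2+\kappa t/2$ without violating (10)–(12). The strict dissipation inequality (10) implies $\eta>\|F\|_\infty^2$. Eliminating $t$ and substituting $q=1/\eta$, $R=q\Phi$ gives the stated conditions. The elimination and the substitution are reversible. $\square$

The converse in this special case is close to the Riccati criterion of [4]. Inequality (26) shows in addition that the certificate of [6] is valid on every finite horizon, for every square integrable input with a density.

For $a=0$, only white Gaussian inputs are allowed in (7), and
$$
|\!|\!|\mathcal F|\!|\!|_0^2=\sup_{N,\,u\in\mathbb M^N}\frac{\operatorname{tr}\Lambda_u}{mN}.
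$$
Theorem 1 then characterizes the worst average output variance, a problem of the type considered in [10].

For $a=\infty$, inequality (12) becomes $\eta<\gamma^2$, while (11) holds with $s_u=0$ and small $t$. What remains is the window-dependent Bounded Real Lemma for the $\ell_2$ gain, whose exactness is known [9, 11]. Theorem 2 adds the sharp worst-case convergence rate of this test for the two-sided windows used here.

### 3.4 Parameters that depend on the disturbance

When (5) is used to enclose a nonlinear system, the parameters depend on the state and hence on $W$. The same computation gives an upper bound in this case, at an anisotropy level increased by $\ln M$.

**Corollary 2.** *Let $\mathcal F$ be stable, and let $W\in\mathbb L_2^{mN}$ satisfy $\mathbf A(W)\leqslant aN$. For any random parameter sequence $\alpha$ defined on the same probability space as $W$,*
$$
\mathbf E|F_\alpha W|^2\leqslant|\!|\!|\mathcal F|\!|\!|^2_{a+\ln M}\,\mathbf E|W|^2 .
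$$

*Proof.* By (6), $|F_\alpha W|\leqslant\max_{u\in\mathbb M^N}|F_uW|$ for every realization. Apply Lemma 3 at the level $a+\ln M$, and then Lemma 2 with $J=M^N$. Finally, let $g$ decrease to $|\!|\!|\mathcal F|\!|\!|_{a+\ln M}$. $\square$

## 4 Examples

### 4.1 Optimality of the convergence rate

*Proof of Theorem 2(b).* Let $\tau:=1/(32(L+1))$ and $\beta:=\sqrt{1-4\tau^2}$, and put
$$
Z_1:=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad Z_2:=\begin{bmatrix}0&1\\1&0\end{bmatrix},
$$
$$
P_\pm:=\tfrac12I\pm\tau Z_1,\qquad R_\pm:=(\tfrac12+\sqrt2\,\tau)I\pm\tau Z_2 .
$$
Since $(Z_1\pm Z_2)^2=2I$, each of $R_+$ and $R_-$ dominates each of $P_+$ and $P_-$. The example exploits the fact that no single matrix lies between the two pairs. Label the four vertices by $0,1,+,-$ and define them as follows.

| Vertex | Next state | Output |
|---|---|---|
| $0$ | $w$ | $\beta(x+w)/2$ |
| $1$ | $0$ | $w$ |
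| $\pm$ | $R_\pm^{-1/2}w$ | $P_\pm^{1/2}x$ |

These vertices satisfy the bounds stated in the theorem.

We first compute the norm. For a given word, take $|x|^2_{P_+}$ or $|x|^2_{P_-}$ as the storage function at time $k$, according to the first signed letter that occurs at or after $k$. Take $P_+$ if there is no such letter.

At a letter $0$, the storage matrix $P=\frac12I+Y$, where $Y=\pm\tau Z_1$, does not change, and
$$
|w|^2-|z|^2+|x|_P^2-|w|_P^2=\big|\tfrac12(x-w)+Y(x+w)\big|^2\geqslant0.
$$
At a signed letter, $|z|^2$ equals the current storage, and the next storage is at most $|w|^2$ by the domination above. At a letter $1$, we have $z=w$ and the next storage is zero. In every case, the storage increases by at most $|w|^2-|z|^2$. Hence $\|F_u\|\leqslant1$ for all $u$. The vertex $1$ has gain one for every input, so $|\!|\!|\mathcal F|\!|\!|_a=1$ for all $a$.

Now take any solution of (10) and (11) at order $L$. Consider sequences with $\theta_k=0$ for $-L\leqslant k<L$ and with signed letters at times $-L-1$ and $L$. The matrix $\Phi_0$ at time zero is indexed by $0\dots0$, so it does not depend on these signs.

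For a unit vector $y$, start from the zero state at time $-L-1$ and apply the input $R_\pm^{1/2}y$. Then apply $w_k=y$ for $-L\leqslant k<L$, and $w_L=0$. The state equals $y$ at times $-L,\dots,L$. Summing $\mathcal D_k\geqslant0$ over $-L-1\leqslant k<0$, and separately over $0\leqslant k\leqslant L$, gives
$$
|y|^2_{P_\pm}-L(\eta-\beta^2)\leqslant|y|^2_{\Phi_0}\leqslant\eta|y|^2_{R_\pm}+L(\eta-\beta^2)
$$
for every choice of signs.

Apply the left inequality to an orthonormal eigenbasis of $Z_1$ and the right inequality to one of $Z_2$, each time choosing the sign that gives the stronger bound. Then
$$
1+2\tau-2L(\eta-\beta^2)\leqslant\operatorname{tr}\Phi_0\leqslant\eta\big(1+2(\sqrt2-1)\tau\big)+2L(\eta-\beta^2).
$$
Substituting $\beta^2=1-4\tau^2$ yields
$$
(\eta-1)\big(1+2(\sqrt2-1)\tau+4L\big)\geqslant(4-2\sqrt2)\tau-16L\tau^2\geqslant\tfrac23\tau .
$$
The second factor on the left is at most $4(L+1)$, so $\eta-1\geqslant1/(192(L+1)^2)$.

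Finally, (11) for the word $1\dots1$ gives $t\leqslant\eta-1$. Therefore
$$
\eta-\kappa t\geqslant1+(1-\kappa)(\eta-1)\geqslant1+\frac{1-\kappa}{192(L+1)^2}.
$$
Taking square roots proves the assertion. $\square$

### 4.2 The scalars $s_u$ cannot be omitted

The direct extension of [6] to polytopic systems imposes the determinant inequality separately on every word. This amounts to setting all $s_u$ to zero. The following example shows that such a test stays conservative however large $L$ is.

Let $n=m=p=1$ and $a<\infty$. Take two vertices, with $(A,B,C,D)$ equal to $(0,1,0,0)$ for vertex $1$ and $(0,0,1,0)$ for vertex $2$.

Suppose that all $s_u$ vanish, and take $\theta_0=1$, $\theta_1=2$. Inequality (10) at time one gives $\Phi_1>1$. Then (11) at time zero gives $t\leqslant\eta-\Phi_1<\eta-1$. Hence $\eta-\kappa t>1$ at every order.

With the scalars $s_u$ allowed, take $L=1$, $\tau>0$ and $\eta>1+\tau$. Let $\Phi_k=1+\tau$ if $\theta_k=2$, and $\Phi_k=\tau$ otherwise. Then (10) holds. We have $\Psi_k=\eta-\tau-1$ if $\theta_k\theta_{k+1}=12$, and $\Psi_k\geqslant\eta-\tau$ otherwise. The first case cannot occur twice in succession. Thus for $t=\sqrt{(\eta-\tau)(\eta-\tau-1)}$ all closed walks have nonnegative weight, and (11) is solvable as in Step 5 of Lemma 5. Taking the infimum over $\eta$ gives
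$$
\gamma_1(a)^2\leqslant\tfrac12\big(1+\sqrt{1-\kappa^2}\big)<1.
$$
This bound equals $|\!|\!|\mathcal F|\!|\!|_a^2$. Indeed, it is attained in (7) by the word $12$ and independent centred Gaussian inputs with variances $\frac12(1+\sqrt{1-\kappa^2})$ and $\frac12(1-\sqrt{1-\kappa^2})$. The criterion of Theorem 1 is therefore exact here at order one.

## 5 Conclusion

The convex conditions of SANBRL extend to a necessary and sufficient criterion for systems whose matrices follow an arbitrary nonrandom sequence in a polytope, without Gaussian or stationarity assumptions on the disturbance. The extension uses window-dependent matrices together with scalar variables that average the determinant inequality over time. For stable systems, the error at order $L\geqslant L_0$ is at most $\Omega/(L+1)^2$ at all anisotropy levels. This rate is optimal in the worst case at every positive level, including the $\ell_2$ gain limit.

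Two questions are not settled here. One is whether a single fixed system can converge as slowly as $L^{-2}$. The other is to find an exact convex criterion for parameters that depend on the disturbance, where Corollary 2 gives only an upper bound.
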